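# Personalized PageRank with Choices: Maintaining a Near-Optimal Policy under Random Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

A discounted Markov decision process (MDP) is a personalized PageRank computation in which each node chooses among several actions, each with its own reward and out-edges. We consider the problem of keeping all optimal values to within $\epsilon$, together with an $\epsilon$-optimal policy, while actions are inserted and removed. The MDP and the insertions are arbitrary, but removals must occur at random places. Values lie in $[0,1]$ and the discount factor is $1-\alpha$.

We give two deterministic algorithms. The first is for independent updates. If each update rewrites a uniformly random one of the $n$ nodes, and each node's description has size at most $d$, its expected amortized update time is $\tilde O(d/(\alpha^2\epsilon))$. If only rewards change, the time is $\tilde O(d/(\alpha\epsilon))$, the known average cost of backward propagation for PageRank to one target. We prove that the number of values it writes is optimal up to a factor $O(\log^3 n)$ among all algorithms that keep the Bellman residual at most $\alpha\epsilon/2$. The second algorithm tolerates an adaptive adversary. It processes any interleaving of adversarial insertions and uniformly random deletions in expected time $O(1/(\alpha^3\epsilon))$ per unit of input.

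## 1. Note on Related Work

The closest earlier results are the average-case analysis of Lofgren and Goel [14] and its dynamic version by Zhang, Lofgren and Goel [19]. Both concern a Markov chain, for which the recurrence is linear. We use their basic step, which goes back to Andersen et al. [3], and their idea of measuring unpropagated score by its PageRank-weighted sum. Our contribution is to handle a maximum over actions. To our knowledge, no earlier algorithm for general MDPs has an update time that is provably polylogarithmic in the number of nodes when values can both rise and fall.

## 2. Introduction

The personalized PageRank $\pi(u,v)$ is the probability that a random walk from $u$, which stops with probability $\alpha$ at each step, stops at $v$. Lofgren and Goel [14] showed that on any graph, propagating changes backward from a random target $v$ finds every $\pi(u,v)$ to within $\epsilon$ in $O(1/(\alpha\epsilon))$ expected propagation steps. The reason is that $\sum_v\pi(u,v)\le 1$, so few targets can matter much to any one source.

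Backward propagation is also a standard heuristic for planning. An agent whose model has changed at one state repairs its values by working outward from that state. This is called prioritized sweeping [15, 17]. The hope is that a typical repair costs much less than solving the MDP again, which takes $O(\frac m\alpha\log\frac1\epsilon)$ time by value iteration on a model of size $m$. We ask whether the guarantee for PageRank survives when nodes make choices.

For a single update it does not. Suppose a hub can choose to move to any of $n/2$ absorbing nodes with reward zero, and all other nodes lead to the hub. Giving a reward to any one absorbing node then changes $\Omega(n)$ values.

However, half of the argument survives. The *loss* at $u$ caused by a change at $v$ is at most $\pi(u,v)/\alpha$, where $\pi$ is the PageRank of the policy that was optimal before the change. So a random change causes little expected loss. Gains obey no such bound, but values lie in $[0,1]$, so the total gain at $u$ exceeds its total loss by at most 1.

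This bounds the movement of the exact values. The difficulty is to bound the movement of approximate values. A local algorithm leaves small changes unpropagated, and a tiny update can release many of them at once. For a Markov chain a linear potential pays for this. In an MDP the maximum can keep selecting actions whose estimates are about to fall, and each such selection can refill that potential. We give two ways around this.

Our contributions are as follows.

- In Section 6 we consider independent updates, each of which removes any given action with probability at most $\rho$. On MDPs of size at most $m$, we process $T$ updates with total input size $M$ in expected time
$$\tilde O\left(\frac{\mathbb E[M]+\rho mT}{\alpha^2\epsilon}\right).$$
The bound improves by a factor $\alpha$ if removals only change rewards.
- In Section 7 we give an algorithm with a bound for every update sequence. An insertion is charged for its size, and a removal for the PageRank of its node. With adaptive insertions and uniformly random deletions, the expected total time is $O(\mathbb E[M]/(\alpha^3\epsilon))$. The same algorithm keeps an empirical MDP solved after every sample when state-action pairs are sampled uniformly.
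- In Section 8 we show that for $\rho=1/n$, keeping the Bellman residual at most $\alpha\epsilon/2$ can require $\Omega(1/(\alpha^2\epsilon))$ writes per update. This matches Section 6 up to $O(\log^3n)$.

The appendix shows that update times polynomial in $n$ are unavoidable if removals are adversarial, or if even one node minimizes.

## 3. Related Work

Single-target PageRank was revisited by Wang et al. [18], and Bertram et al. [6] give tight query bounds for constant $\alpha$. PageRank under random edge arrivals is studied in [4, 19], and under worst-case updates in [12]. These results concern a single Markov chain.

For MDPs, Li and Littman [13] prove that prioritized sweeping converges but do not give a rate. Incremental learners such as [16] bound the computation per step and the number of mistakes. They do not keep the current model solved at every state. Fast static solvers are discussed in [10].

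Several of our tools are classical. Charging work to bounded monotone progress goes back to Even and Shiloach [8], and random updates to arbitrary graphs are studied in [1]. Section 6 rebuilds on the binary schedule of Bentley and Saxe [5], and uses a leave-one-out argument in the style of sampling lemmas for linear programming [7, 9]. Section 7 uses Howard's policy improvement [11].

## 4. Preliminaries

There is a set $V$ of $n$ nodes, and parameters $\alpha,\epsilon\in(0,1)$. Let $\gamma=1-\alpha$. Each node $u$ has a finite set $A(u)$ of *actions*. An action $a$ belongs to one node. It has a reward $r_a\in[0,1]$ and a nonnegative row vector $P_a$ with $\sum_wP_a(w)\le1$. Its *edges* are the nonzero entries of $P_a$. Every node has a permanent action *quit*, with $r=0$ and $P=0$.

A *policy* $\sigma$ chooses an action at each node, which gives a vector $r_\sigma$ and a matrix $P_\sigma$. Define
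$$G_\sigma=(I-\gamma P_\sigma)^{-1},\qquad \pi_\sigma=\alpha G_\sigma,\qquad J^\sigma=\pi_\sigma r_\sigma .$$
Here $\pi_\sigma$ is the personalized PageRank matrix of the policy. It is nonnegative and its rows sum to at most 1. The optimal value is $J^*=\max_\sigma J^\sigma\in[0,1]^V$, and one policy attains it at all nodes. If each node has one action besides quit, and the reward is 1 at $v$ and 0 elsewhere, then $J^*(u)=\pi(u,v)$. Inequalities between vectors are entrywise.

**Updates.** Update $t$ is a triple $U_t=(v_t,D_t,I_t)$, where $D_t$ and $I_t$ are sets of possible actions of $v_t$ other than quit. It replaces $A(v_t)$ by $(A(v_t)\setminus D_t)\cup I_t$. The algorithm is given the inserted actions and those actually removed. If $D_t$ contains every possible action of $v_t$ other than quit, the update *rewrites* $v_t$.

A sequence *keeps transitions* if every removed action comes with a replacement in $I_t$ that has the same $P_a$. Other insertions are still allowed. We set $\kappa=\alpha$ for sequences guaranteed to keep transitions, and $\kappa=1$ otherwise.

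We use two models of randomness.

- **Independent updates of rate $\rho$.** The initial MDP is fixed. The $U_t$ are independent, and $\Pr[a\in D_t]\le\rho$ for every possible action $a$ and every $t$, where $0<\rho\le 1$. Their distributions may differ, so any fixed schedule of insertions can be included.
- **Adaptive updates.** After seeing everything so far, an adversary chooses the distribution of $U_t$. We let $\rho_t$ be the largest probability with which it removes any one present action.

**Sizes.** The size of an action is one plus its number of edges. Let $\deg(w)$ be the number of edges into $w$ plus the number of actions at $w$ other than quit. We write $\deg_t$ for its value just before update $t$, and $m_t=\sum_w\deg_t(w)$. The *input size* $M$ of a sequence of $T$ updates is $n+T$ plus the total size of all initial and inserted actions. Arithmetic operations take unit time, and $\tilde O$ hides logarithms of the MDP's size and of $1/\rho$.

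## 5. A Recurrence for Optimal Values

For $x\in\mathbb R^V$ let
$$Q_x(a)=\alpha r_a+\gamma P_ax,\qquad F(x)(u)=\max_{a\in A(u)}Q_x(a).$$
The optimal values satisfy Bellman's recurrence $J^*=F(J^*)$. The map $F$ is monotone and sends $[0,1]^V$ into itself. It also satisfies $F(x+c)\le F(x)+\gamma c$ for constants $c\ge0$, so it is a contraction in the maximum norm. We call $F(x)-x$ the *Bellman residual*.

Let $\eta=\alpha\epsilon/2$. We call a pair $(x,\sigma)$ *certified* if for every $u$,
$$x(u)-\eta\le Q_x(\sigma(u))\le F(x)(u)\le x(u)+\eta. \tag{1}$$
Such a $\sigma$ exists exactly when $\|F(x)-x\|_\infty\le\eta$. This is the counterpart of the stopping rule in [14].

**Lemma 1.** *If $(x,\sigma)$ is certified, then $x-\epsilon/2\le J^\sigma\le J^*\le x+\epsilon/2$.*

*Proof.* For any policy $\sigma'$,
$$J^{\sigma'}-x=G_{\sigma'}\,p,\qquad\text{where } p(u)=Q_x(\sigma'(u))-x(u). \tag{2}$$
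The rows of $G_{\sigma'}$ sum to at most $1/\alpha$. By (1), $p\le\eta$ for every $\sigma'$, and $p\ge-\eta$ for $\sigma'=\sigma$. ∎

Both algorithms store a certified pair explicitly after each update, so a value or an action can be read in constant time.

## 6. The Window Algorithm

The first algorithm does not repair the previous solution. It returns to an earlier solution that was computed with a stricter tolerance, and repairs that one. The gap between the two tolerances keeps old unpropagated changes from being released.

Let $L=1+\lfloor\log_2(1/\rho)\rfloor$. Divide the updates into *epochs* of length $2^L\in(1/\rho,2/\rho]$, padding the last epoch with empty updates. Within an epoch we number the times $0,\dots,2^L$, and write $A_t$ and $F_t$ for the actions and the operator after update $t$.

For $t\ge1$, the *level* of $t$ is the largest $j$ such that $2^j$ divides $t$. The *base* of $t$ is $b(t)=t-2^j$, and its *window* is $W(t)=\{b(t)+1,\dots,t\}$. Time 0 has level $L+1$. Thus $b(t)$ always has a higher level than $t$. The step size and tolerances are
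$$s=\frac{\eta}{L+2},\qquad \theta_j=(L+1-j)\,s .$$

**Algorithm 1.**

```
Relax(θ):
    while some u has F(x)(u) − x(u) > θ + s:      (rising phase)
        x(u) = x(u) + s
    while some u has F(x)(u) − x(u) < −θ − s:     (falling phase)
        x(u) = x(u) − s

At the start of an epoch:
    undo all steps, so that x = 0
    Relax(0), and call the result y_0

At update t, of level j:
    change the actions of v_t
    undo the steps still in effect that were made after time b(t)
    Relax(θ_j), and call the result y_t
```

Steps are recorded on a stack. Since $b(t)$ occurs in the sequence $t-1,\ b(t-1),\ b(b(t-1)),\dots$, the undoing restores $x=y_{b(t)}$.

We store $Q_x(a)$ for every present action, with a heap at each node. We let $\sigma(u)$ be the top of $u$'s heap. Two priority queues give the largest and smallest residual. If $n+m_t\le m$ at all times, a write to $x(w)$ takes $O((1+\deg(w))\log m)$ time.

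### 6.1 Error Analysis

**Theorem 1 (Correctness).** *For any update sequence and any time $t$ of level $j$, we have $y_t\in[0,1]^V$ and*
$$\|F_t(y_t)-y_t\|_\infty\le\theta_j+s\le\eta .$$

*Proof.* If a step changes $x$ to $x'$ at node $u$, then
$$x'(u)<F_t(x)(u)-\theta_j\ \text{ for a rise},\qquad x'(u)>F_t(x)(u)+\theta_j\ \text{ for a fall}. \tag{3}$$
Hence $x$ stays in $[0,1]^V$ and both phases terminate. After the rising phase every residual is at most $\theta_j+s$. A fall at $u$ leaves the residual of $u$ negative and does not increase any other residual. So the upper bound still holds when the falling phase ends, and the lower bound is that phase's stopping condition. ∎

### 6.2 Average Running Time

**Theorem 2.** *Suppose the $T$ updates are independent with rate $\rho$, and $n+m_t\le m$ at all times. In each epoch, Algorithm 1 writes each entry of $x$ an expected $O(\kappa L^3/(\alpha^2\epsilon))$ times. Its expected total time is*
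$$O\left(\frac{\kappa L^3\log m}{\alpha^2\epsilon}\,\bigl(\mathbb E[M]+\rho mT\bigr)\right).$$

For example, suppose each update independently rewrites a uniformly random node, and the actions of a node always have total size at most $d$. Then $\rho=1/n$, and for $T\ge n$ the expected time per update is $\tilde O(d/(\alpha^2\epsilon))$. If only rewards change, it is $\tilde O(d/(\alpha\epsilon))$.

The proof compares each window with an optimistic MDP in which nothing is removed. This MDP is used only in the analysis.

Fix $t\ge1$ of level $j$ and let $b=b(t)$. Let $\bar A$ consist of $A_b$ and all actions in the sets $I_\tau$ for $\tau\in W(t)$. Let $\bar F$ be its Bellman operator. Define $z_t$ by
$$z_t=\max\{\,y_b,\ \bar F(z_t)-\theta_j-s\,\}. \tag{4}$$
The right side is a contraction that preserves $[0,1]^V$, so $z_t$ exists, is unique, and lies in $[0,1]^V$.

Let $\sigma_t(u)$ maximize $Q_{z_t}$ over $\bar A(u)$, with ties broken by a fixed order on all possible actions. Let
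$$B_t=\{v:\sigma_t(v)\notin A_t(v)\}$$
be the set of nodes where this policy uses a removed action. Define the *loss* $\lambda_t\ge0$ as the solution of
$$\lambda_t(u)=\begin{cases}\gamma P_{\sigma_t(u)}\lambda_t, & u\notin B_t,\\ 1, & u\in B_t,\ \kappa=1,\\ \alpha+\gamma P_{\sigma_t(u)}\lambda_t, & u\in B_t,\ \kappa=\alpha.\end{cases}$$

The next lemma shows that everything gained inside a window is still there at its end, up to the loss.

**Lemma 2.** *(a) For $b<\tau<t$, every vector held during the call to Relax at time $\tau$ is at most $z_t$.*

*(b) $y_t\ge z_t-\lambda_t$.*

*Proof.* (a) We use induction on $\tau$. The level of $\tau$ is less than $j$, so $b(\tau)\ge b$ and the tolerance at time $\tau$ is at least $\theta_j+s$. The starting vector $y_{b(\tau)}$ is at most $z_t$, by (4) or by induction. If $x\le z_t$ and $u$ rises, then (3) gives
$$x'(u)<F_\tau(x)(u)-\theta_j-s\le\bar F(z_t)(u)-\theta_j-s\le z_t(u).$$
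Falls also preserve $x\le z_t$.

(b) Write $z=z_t$, $z'=z-\lambda_t$ and $q(u)=Q_z(\sigma_t(u))=\bar F(z)(u)$. We first establish two facts.

The first is that
$$z(u)\le q(u)+\theta_j\quad\text{for all }u. \tag{5}$$
If $z(u)>y_b(u)$, then $z(u)=q(u)-\theta_j-s$. Otherwise $z(u)=y_b(u)$. Since $b$ has level at least $j+1$, Theorem 1 gives $y_b(u)\le F_b(y_b)(u)+\theta_j\le q(u)+\theta_j$.

The second is that
$$F_t(z')(u)\ge q(u)-\lambda_t(u)\quad\text{whenever }z'(u)>0. \tag{6}$$
If $u\notin B_t$, the action $\sigma_t(u)$ is present at time $t$ and gives this value. If $u\in B_t$ and $\kappa=\alpha$, an action with the same transitions is present, and its reward is lower by at most 1. If $u\in B_t$ and $\kappa=1$, then $z'(u)\le0$.

Now let $x$ be the vector at the end of the rising phase at time $t$. Then $x\ge y_b\ge 0$ and $x\ge F_t(x)-\theta_j-s$. Suppose $c=\max_u(z'(u)-x(u))$ is positive and is attained at $u$. Then $z'(u)>0$ and $z(u)>y_b(u)$. By (4) and (6),
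$$z'(u)=q(u)-\lambda_t(u)-\theta_j-s\le F_t(z')(u)-\theta_j-s\le x(u)+\gamma c .$$
This says $c\le\gamma c$, a contradiction. So $x\ge z'$.

Finally, suppose $x\ge z'$ and $u$ falls. If $z'(u)\le0$, then $x'(u)\ge z'(u)$ because $x'\ge0$. Otherwise (3), (6) and (5) give
$$x'(u)>F_t(z')(u)+\theta_j\ge q(u)-\lambda_t(u)+\theta_j\ge z'(u).$$
So $x\ge z'$ holds throughout the falling phase. ∎

Let $\Lambda=\sum_{t=1}^{2^L}\lambda_t$.

**Lemma 3.** *The steps made at $w$ in one epoch, together with their undoing, account for at most $4(L+2)^2(1+\Lambda(w))/\eta$ writes.*

*Proof.* Let $R_\tau$ be the vector of total increases in the rising phase at time $\tau$. Suppose $\tau$ has level $i<L$. Then $t=\tau+2^i$ has a higher level, and $b(t)<\tau<t$. By the two parts of Lemma 2,
$$R_\tau\le z_t-y_{\tau-2^i}\le y_{\tau+2^i}-y_{\tau-2^i}+\lambda_{\tau+2^i}.$$
Summing over the times of level $i$, the $y$ terms telescope and the total is at most $1+\Lambda$. The two remaining times, $0$ and $2^L$, each have $R_\tau\le1$. So the rises total at most $L(1+\Lambda)+2$.

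The total fall at time $\tau\ge1$ is $y_{b(\tau)}+R_\tau-y_\tau$. This is at most $R_\tau+\lambda_\tau$, by Lemma 2(b) and $z_\tau\ge y_{b(\tau)}$. At time 0 it is at most $R_0$.

Rises and falls therefore total at most $2(L+2)(1+\Lambda)$. Each step has size $s$ and is undone at most once. ∎

So far we have not used randomness. The policy $\sigma_t$ depends on the updates that remove its actions, so we remove this dependence one update at a time.

**Lemma 4.** *Condition on all updates of earlier epochs and, optionally, on any one update of the current epoch. Then $\mathbb E[\Lambda(w)]\le3(L+1)\kappa/\alpha$ for every $w$.*

*Proof.* In both cases of its definition,
$$\lambda_t(w)\le\sum_{v\in B_t}\min\{1,\ \kappa G_{\sigma_t}(w,v)\}. \tag{7}$$
For $\kappa=\alpha$ this is an equality, since $\lambda_t(w)=\sum_{v\in B_t}\pi_{\sigma_t}(w,v)$. For $\kappa=1$, $\lambda_t(w)$ is the probability that the walk from $w$ with transition matrix $\gamma P_{\sigma_t}$ reaches $B_t$. The probability of reaching $v$ is at most 1 and at most the expected number of visits, which is $G_{\sigma_t}(w,v)$.

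For $\tau\in W(t)$, define $\sigma_t^\tau$ in the same way as $\sigma_t$, but build $\bar A$ only from $A_b$ and the sets $I_{\tau'}$ with $\tau'\in W(t)\setminus\{\tau\}$. The algorithm is deterministic, so $\sigma_t^\tau$ is a function of updates other than $U_\tau$.

Let $v\in B_t$. Then some update $\tau\in W(t)$ has $v_\tau=v$ and removes $\sigma_t(v)$, which was present at time $\tau-1$. Leaving out $I_\tau$ therefore keeps $\sigma_t(v)$ in $\bar A(v)$, and it changes no other node's actions. So $z_t$ still solves (4). By uniqueness and the fixed tie-breaking order, $\sigma_t^\tau=\sigma_t$. Distinct nodes of $B_t$ give distinct times $\tau$, so (7) implies
$$\lambda_t(w)\le\sum_{\tau\in W(t)}\min\Bigl\{1,\ \kappa\sum_vG_{\sigma_t^\tau}(w,v)\,\mathbf 1[\sigma_t^\tau(v)\in D_\tau]\Bigr\}.$$

If we have not conditioned on $U_\tau$, then $D_\tau$ is independent of $\sigma_t^\tau$, and the term for $\tau$ has expectation at most $\kappa\rho/\alpha$. If we have, the term is at most 1. Each time lies in at most one window of each level $0,\dots,L$. Hence
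$$\mathbb E[\Lambda(w)]\le(L+1)\left(1+2^L\kappa\rho/\alpha\right).$$
The claim follows from $2^L\rho\le2$ and $\kappa\ge\alpha$. ∎

*Proof of Theorem 2.* Let $S(w)$ be the number of writes counted in Lemma 3. By Lemma 4, its expectation is at most $\bar S=O(\kappa L^3/(\alpha^2\epsilon))$, even given the earlier epochs and any one update of this epoch. This proves the first claim.

Throughout the epoch, $\deg(w)$ is at most its initial value plus $\sum_\tau i_\tau(w)$, where $i_\tau(w)$ is the contribution of $I_\tau$. Conditioning on $U_\tau$ gives $\mathbb E[i_\tau(w)S(w)]\le\bar S\,\mathbb E[i_\tau(w)]$. So the expected time for the epoch is $O(\bar S\log m)$ times the expected sum of $n$, the size of the MDP at the start of the epoch, and the size of its insertions.

The initial size of the first epoch is counted in $M$, and there are at most $\rho T$ later epochs. Applying the updates themselves takes $O(M\log m)$ time. ∎

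## 7. The Switching Algorithm

Lemma 4 needs independence, since an adaptive adversary could insert actions that lead to those just removed. Our second algorithm works differently. It commits to a policy and propagates changes along that policy only. It switches action only when the apparent gain is too large to be explained by unpropagated changes.

Let $\theta=\alpha\eta/5$, and let $p(u)=Q_x(\sigma(u))-x(u)$. An update may name, for each removed action, a *replacement* in the new $A(v_t)$. The default replacement is quit. In a sequence that keeps transitions, the replacement is the action with the same transitions.

**Algorithm 2.**

```
Repair:
    repeat
        if some u has |p(u)| > θ:
            x(u) = x(u) + θ · sign(p(u))          (step)
        else if some u and a in A(u) have Q_x(a) > x(u) + η:
            σ(u) = a                              (switch)
        else return

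Initially:
    x = 0, σ = quit at every node
    Repair

At update t:
    change the actions of v_t
    if σ(v_t) was removed, set σ(v_t) to its replacement
    Repair
```

We store each $Q_x(a)$, and keep linked lists of the nodes and actions that pass the two tests. A step at $w$ takes $O(1+\deg(w))$ time. A switch takes $O(1)$ time and is followed immediately by a step, because $\eta>\theta$.

### 7.1 Error Analysis

A step moves $x(u)$ toward $Q_x(\sigma(u))$ without passing it, so $x$ stays in $[0,1]^V$. When Repair returns, $p\ge-\theta\ge-\eta$ and $F(x)\le x+\eta$. Thus $(x,\sigma)$ is certified. Termination follows from the proof of the next theorem.

### 7.2 Parameterized Running Time

If update $t$ removes the chosen action $a=\sigma(v_t)$ and its replacement is $a'$, let
$$\delta_t=\max_{y\in[0,1]^V}|Q_y(a')-Q_y(a)|.$$
Otherwise let $\delta_t=0$. In all cases $\delta_t\le\kappa$.

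Let $\sigma$ be the policy held just before update $t$, and define
$$\Pi_t(v)=\sum_w\deg_t(w)\,\pi_\sigma(w,v).$$
This is the global PageRank of $v$ with sources weighted by degree. It satisfies $\sum_v\Pi_t(v)\le m_t$.

**Theorem 3.** *On every update sequence, Algorithm 2 takes total time*
$$O\left(\frac1{\alpha^2\epsilon}\Bigl(M+\frac1\alpha\sum_t\delta_t\,\Pi_t(v_t)\Bigr)\right).$$

*Proof.* Define the vectors
$$\Phi=G_\sigma|p|,\qquad \Psi=\Phi+2(1-J^\sigma)\ge0 .$$
Whenever $|p|\le\theta$, equation (2) gives
$$|J^\sigma-x|\le\Phi\le\theta/\alpha=\eta/5. \tag{8}$$
This holds just before every switch and every update.

We write $G=G_\sigma$ and $J=J^\sigma$, use primes for quantities after an operation, and let $e_u$ be the unit vector at $u$. Suppose the policy changes only at $u$, from $a$ to $a'$. Suppose also that $f=Gh$ and $f'=G'h'$, where $h$ and $h'$ differ only at $u$. Then
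$$f'-f=\bigl[h'(u)+\gamma P_{a'}f-f(u)\bigr]\,G'e_u, \tag{9}$$
$$f'-f=\bigl[h'(u)-h(u)+\gamma(P_{a'}-P_a)f'\bigr]\,Ge_u. \tag{10}$$
To check these, multiply by $I-\gamma P_{\sigma'}$ and $I-\gamma P_\sigma$ respectively. They apply both to $f=\Phi$ and to $f=J$.

*Steps.* A step at $u$ gives $|p'|\le|p|-\theta e_u+\gamma\theta P_\sigma e_u$. Multiplying by $G$ shows that $\Psi'\le\Psi-\theta e_u$.

*Switches.* Suppose $u$ switches to $a'$, and let $g=Q_x(a')-x(u)>\eta$. By (9) and (8),
$$\Phi'-\Phi\le(g+\eta/5)\,G'e_u,\qquad J'-J\ge(g-2\eta/5)\,G'e_u .$$
So $\Psi'-\Psi\le(\eta-g)\,G'e_u\le0$. The true improvement of the policy pays for all the propagation that the switch causes.

*Updates.* If the chosen action is not removed, $\Psi$ does not change. Otherwise let $v=v_t$ and $\delta=\delta_t$. We have $|p'|\le\theta$ away from $v$, and $G'p'=J'-x$ has entries in $[-1,1]$. It follows that $|p'(v)|\,G'e_v\le1+\eta/5$. Therefore
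$$0\le\Phi'\le1+2\eta/5\le2,\qquad \Psi'\le4 .$$

We now apply the definition of $\delta$ three times.

- At $y=x$, it gives $|p'(v)|-|p(v)|\le\delta$.
- At $y=\Phi'/2$ and $y=0$, it gives $\gamma(P_{a'}-P_a)\Phi'\le4\delta$.
- At $y=J'$, it shows that the bracket in (10) for $f=J$ is at least $-\delta$.

By (10), $\Psi'-\Psi\le7\delta\,Ge_v$.

*Total.* Consider the potential $\sum_w(1+\deg(w))\Psi(w)$. It starts at $O(M)$. A step at $w$ lowers it by at least $\theta(1+\deg(w))$, which is $\Omega(\theta)$ times the cost of the step. Switches do not raise it.

At an update, first change $\Psi$ and then change the degrees. If the chosen action at $v_t$ is removed, every $w$ with $G(w,v_t)>0$ has an action other than quit, so $1+\deg_t(w)\le2\deg_t(w)$. The change in $\Psi$ thus adds at most $14\,\delta_t\Pi_t(v_t)/\alpha$. Since $0\le\Psi'\le4$, the change in degrees adds at most four times the inserted size.

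The potential is nonnegative and $\theta=\alpha^2\epsilon/10$, so the bound follows. ∎

### 7.3 Average Running Time

**Theorem 4.** *On $T$ adaptive updates, Algorithm 2 takes expected time*
$$O\left(\frac{1}{\alpha^2\epsilon}\ \mathbb E\Bigl[M+\frac\kappa\alpha\sum_t\rho_tm_t\Bigr]\right).$$
*In particular, suppose that at each update the adversary either inserts actions of its choice or asks for the deletion of a uniformly random present action other than quit. Then the expected time is $O(\mathbb E[M]/(\alpha^3\epsilon))$.*

*Proof.* The policy and $\Pi_t$ are fixed before $U_t$ is drawn. So the conditional expectation of $\delta_t\Pi_t(v_t)$ is at most
$$\kappa\sum_v\Pr[\sigma(v)\text{ is removed}]\ \Pi_t(v)\le\kappa\rho_tm_t .$$
The first claim now follows from Theorem 3.

For the second claim, an insertion has $\rho_t=0$. A uniformly random deletion among $N_t$ actions has $\rho_tm_t=m_t/N_t$, which is the expected size of the deleted action. The sizes of all deleted actions sum to at most $M$. ∎

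For fixed $\alpha$ and $\epsilon$, keeping the MDP solved through such a sequence therefore takes, in expectation, a constant times the time needed to read the input.

### 7.4 Extension to Sampled Models

Suppose an unknown MDP has $N\ge n$ state-action pairs. At each time we draw a pair uniformly and independently of the past, and observe a reward in $[0,1]$ and a next node. In the *empirical MDP*, a pair with observations $(r_1,w_1),\dots,(r_k,w_k)$, $k\ge1$, is an action with
$$Q_y(a)=\frac1k\sum_{i=1}^k\bigl(\alpha r_i+\gamma y(w_i)\bigr).$$
Pairs that have not been observed are absent.

**Theorem 5.** *Algorithm 2 maintains a certified pair for the empirical MDP after each of $T$ such samples, in expected total time*
$$O\left(\frac{T+N\log^2(2N)}{\alpha^3\epsilon}\right).$$

*Proof.* Store each sample as its own edge. For each pair, store $k$ and the sum above at $y=x$. A new sample replaces the action in place in $O(1)$ time, and raises the total degree by at most 2. The proof of Theorem 3 uses the inserted size only to pay for applying the update and for the growth in degrees. So the theorem holds with $M=O(n+T)$ and $m_t\le2t$.

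A new sample for a pair with $k$ observations has $\delta\le1/(k+1)$. Let $k_t$ be the smallest count of any pair after $t$ samples. Each chosen action is sampled with probability $1/N$, so
$$\mathbb E\bigl[\delta_{t+1}\Pi_{t+1}(v_{t+1})\bigr]\le\frac{2(t+1)}N\ \mathbb E\Bigl[\frac1{1+k_t}\Bigr].$$
The times $t\le16N\ln(2N)$ contribute $O(N\log^2(2N))$ in total. For later times, a Chernoff bound gives
$$\Pr[k_t<t/(2N)]\le Ne^{-t/(8N)}\le e^{-t/(16N)},$$
so each contributes $O(1)$. ∎

## 8. Lower Bounds

For $\rho=1/n$ and $T\ge n$, Theorem 2 gives $O(\kappa\log^3n/(\alpha^2\epsilon))$ expected writes per update. We now show that only the logarithms can be improved by an algorithm that keeps a certificate. The bound allows randomization and unlimited computation.

**Theorem 6.** *There is a constant $C$ such that the following holds. Let $\alpha\le1/2$, $\epsilon\le1/65$, $n\ge C/(\alpha^3\epsilon^2)$ and $\kappa\in\{1,\alpha\}$. For each statement below there are arbitrarily long sequences of independent updates of rate $1/n$, which keep transitions if $\kappa=\alpha$, on which the statement is true.*

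*(a) Any algorithm that keeps $\|F(x)-x\|_\infty\le\alpha\epsilon/2$ changes an expected $\Omega(\kappa/(\alpha^2\epsilon))$ entries of $x$ per update.*

*(b) Any algorithm that keeps $\|x-J^*\|_\infty\le\epsilon$ changes an expected $\Omega(\kappa/(\alpha\epsilon))$ entries of $x$ per update.*

*Proof.* Let $K=\lfloor1/(65\eta)\rfloor$ for (a), and $K=\lfloor1/(9\epsilon)\rfloor$ for (b). Let $k=\lfloor1/(2\alpha)\rfloor$ if $\kappa=1$, and $k=1$ if $\kappa=\alpha$. It suffices to prove a bound of $\Omega(Kk)$.

*The MDP.* Take $K$ disjoint directed cycles of length $k$, and mark a node $h_i$ on cycle $i$. Each cycle node has a *forward* action with reward 1 that moves to the next node. On an intact cycle $J^*(h_i)=1$.

There is a multiset of $O(K^2)$ vectors $\xi\in\{0,1\}^K$ whose coordinates, under the uniform distribution, are unbiased and 4-wise independent [2]. An *observer* of type $\xi$ has one action besides quit. It has reward 1 and moves to $h_i$ with probability $\xi_i/K$. Create equally many observers for each member of the multiset, at least $n/2$ in all. Any remaining nodes have only quit. For large $C$ this fits in $n$ nodes, and $n\ge4Kk^2$.

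*The updates.* The sequence consists of rounds. A round begins with $Kk$ fixed updates, which insert all the forward actions. It continues with $\lfloor n/(2k)\rfloor$ updates that each choose a uniformly random node and remove its forward action, if it has one. When $\kappa=\alpha$, an update that chooses a cycle node also inserts a copy of the forward action with reward 0.

A round has at most $n/k$ updates, and each cycle is hit during it with probability at least $1-e^{-1/4}>1/5$. The first hit lowers $J^*(h_i)$ from 1 to at most $1/2$. Indeed, the new value is 0 if $\kappa=\alpha$, and at most $\alpha k$ if $\kappa=1$.

We show that every first hit forces $\Omega(n)$ changes to $x$. This gives $\Omega(Kn)$ expected changes per round, and so $\Omega(Kk)$ per update.

*Part (b).* Half of the observers have $\xi_i=1$. Their optimal values fall by at least $\gamma/(2K)\ge1/(4K)>2\epsilon$, so their entries must change.

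*Part (a).* Here the algorithm could try to hide the hit by adjusting its estimates on other cycles. Let $\Delta_j$ be the change in $x(h_j)$ during this update. By Lemma 1, $|\Delta_i|\ge1/2-\epsilon\ge1/4$.

For a random observer let $X=2\sum_j\xi_j\Delta_j$, and let $\mu=\sum_j\Delta_j$. Then 4-wise independence gives
$$\mathbb E[X^2]=\mu^2+\|\Delta\|_2^2\ge\tfrac1{16},$$
$$\mathbb E[X^4]\le\mu^4+6\mu^2\|\Delta\|_2^2+3\|\Delta\|_2^4\le3\,\mathbb E[X^2]^2 .$$
By the Paley–Zygmund inequality, at least $3/16$ of the observers have $X^2\ge\mathbb E[X^2]/4$, and hence $|X|\ge1/8$.

Because quit is available, $x\ge F(x)-\eta\ge-\eta$. So an observer's own action has $Q_x\ge\alpha-\eta\ge0$, and it attains the maximum in $F$. At each observer with $|X|\ge1/8$, the value $F(x)$ therefore changes by
$$\frac{\gamma|X|}{2K}\ge\frac1{32K}>2\eta,$$
and its entry of $x$ must change. ∎

Theorem 6 counts writes. It does not show that the degree factor in the running time is necessary. It also leaves two gaps of a factor $1/\alpha$. We do not know whether Theorem 4 can match Theorem 2 against an adaptive adversary, or whether an efficient algorithm without a certificate can attain the bound in (b).

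## Appendix A. Adversarial Removals and Minimizing Nodes

Let $\alpha\le1/2$ and $\epsilon<1/8$, and consider any algorithm that stores all values explicitly to within $\epsilon$.

**Removals must be random.** Let every node other than $v$ move to $v$ with reward 0. Alternately insert and remove a self-loop of reward 1 at $v$. Each update changes $n-1$ other values by $\gamma>2\epsilon$, so it takes $\Omega(n)$ time.

**All nodes must maximize.** Suppose one node $z$ has no quit action and takes the minimum over its actions, as in a two-player game. Let these actions have reward 0 and lead to $k$ different nodes, each with a self-loop of reward 1. Let $\lfloor n/2\rfloor$ further nodes move to $z$ with reward 0. Their values are $\gamma^2>2\epsilon$ if all $k$ loops are present, and 0 otherwise.

A random update chooses a uniform node and removes its loop, if it has one. With $k=\lfloor n/4\rfloor$, an adaptive adversary who restores each removed loop at once forces $\Omega(n)$ expected changes per update.

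With independent updates, take $k=\lfloor\sqrt n\rfloor$, and alternate $k$ updates that insert all the loops with $k$ random updates. Each such round removes a loop with constant probability. This forces $\Omega(\sqrt n)$ expected changes per update.
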